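# The Optimal Crash Exponent of Fallback-Safe Control with Independent Anomaly Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with unreliable learned perception can be kept safe by a runtime monitor and a fallback that needs no perception. Fallback-Safe MPC certifies this pair by bounding each perception error and requiring an alarm at the first violation. We ask how much any other design could gain. Our model has a fixed horizon and finitely many perception modes, one of which allows arbitrary errors. Each step supplies $n$ independent anomaly scores, whose laws have finite Rényi divergence from a single nominal law. We price each error by a Kullback–Leibler divergence and construct a filter that keeps a fallback available against all error sequences of bounded *total* price. As $n$ grows, this filter attains the best crash exponent of any controller that completes a given task in a nominal scenario. The lower bound covers arbitrary plants with finitely many inputs, and continuous plants under regularity conditions that admit linear systems. The filter also has a distribution-free conformal guarantee. Finally, consider a Gaussian hovering example with one score per step, risk $\delta$ and a long enough horizon $H$. There, a clearance of order $\log^{1/3}(H/\delta)$ suffices and order $\log^{1/3}(1/\delta)$ is necessary, whereas first-violation certificates need order $\log^{1/2}(1/\delta)$.

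## I. INTRODUCTION

Learned perception gives a robot information that its other sensors lack, such as its position above a landing site. In unfamiliar conditions these estimates can be arbitrarily wrong, and the only warning may be a noisy anomaly score. Sinha, Schmerling and Pavone [1] showed how to certify such a robot from end to end. Their Fallback-Safe MPC fixes an error set $\mathcal E_\theta$ and keeps a perception-free fallback feasible while every error lies in it. A monitor is calibrated to raise an alarm no later than the first error outside $\mathcal E_\theta$. We call this a *first-violation certificate*.

The design makes four choices that might be costly. The monitor outputs one bit, the fallback discards perception for good, the controller plans deterministically for the worst case, and errors are judged one at a time. Without a lower bound, it is unclear which of these choices matter.

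We show that, for independent scores and at the level of exponential rates, the first three cost nothing. The fourth can cost a great deal. Give each error $e$ a price $c(e)$ that measures how much evidence it leaves in the scores. To certify an exponent above $r$ from the scores alone, a first-violation design must guard against all error sequences with $\max_t c(e_t)\le r$. We prove that the right requirement is to guard against those with

$$\sum_t c(e_t)\le r .$$

This is sufficient for exponent $r$. Under our regularity conditions it is also necessary for any larger exponent, even for randomized controllers that respond gradually to the score or keep using perception after an alarm.

**Related Work:** Laine, Chiu and Tomlin [2] compute the states from which a system remains safe after losing its observations, assuming the loss is detected at once. The framework of [1] adds nominal errors and a monitor calibrated by the method of [3]. Later work keeps recovery plans feasible over a known reasoning latency [4], or grades a filter's conservatism by confidence [5]. We take the stored fallback and the calibration at a stopping time from [1].

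The closest lower bounds use a change of measure between given hypotheses. They limit safe adaptation [6], safe model discrimination [7], and the chance of a timely warning [8]. In our setting no hypotheses are given in advance, and a single alternative is generally not enough, because a fallback can be tailored to it. We construct a finite family of alternatives that defeats every fallback. To our knowledge, the resulting bound is the first for this architecture that is matched by a controller on general nonlinear, partially observed plants.

Several ideas come from elsewhere. Bai, Pasqualetti and Gupta [9] measure the stealth of attacks on a linear loop by relative entropy. Van Parys, Mohajerin Esfahani and Kuhn [10] show that relative-entropy balls give the least conservative static decisions with an exponential guarantee. Games with accumulated costs arise as small-noise limits of risk-sensitive control [11]. Our example uses the link between statistical estimation and optimal recovery described by Donoho [12].

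**Contributions:**

1. We replace the error set of [1] by an error budget, and bound the crash probability of the resulting filter under independent scores.
2. For finite input sets or regular continuous plants, we prove a matching lower bound for all controllers. This gives the exact crash exponent at a fixed horizon.
3. We calibrate the filter from about $1/\delta$ supervised episodes, with a safety guarantee that needs no model of the scores.
4. We give nonasymptotic bounds for a hovering task, on which first-violation certificates lose an unbounded factor.

We state the model in §II, build the filter in §III and give the lower bound in §IV. Calibration is in §V and the example is in §VI. Proofs are in the appendices.

## II. PROBLEM FORMULATION

For $t=0,\dots,H-1$, the plant and its sensors follow

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=g(x_t),\qquad \hat x_t=x_t-e_t. \tag{1}$$

Here $x_t\in\mathbb R^d$ is the state, $u_t\in\mathcal U$ the input, $w_t\in\mathcal W$ the disturbance, and $x_0\in\mathcal X_0$. The fallback measurement $y_t$ is always correct, while the estimate $\hat x_t$ has error $e_t$. We write $\omega=(x_0,w_{0:H-1})$ and $\Omega=\mathcal X_0\times\mathcal W^H$.

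A *crash* is the event $x_{0:H}\notin\mathcal S$, for a given Borel set $\mathcal S$ of safe trajectories. For instance, $\mathcal S$ may impose state constraints and require $x_H$ to lie in a recovery set.

The robot also observes an anomaly signal $a_t$. A *controller* is any rule that chooses $u_t$ from $(y,\hat x,a)_{0:t}$ and an independent random seed. The seed may contain training or calibration data. Closed-loop quantities are assumed measurable.

**Assumption 1 (Perception Modes).** There is a finite set of modes $m$, each with a nonempty error set $\mathcal E_m$ and a score law $P_m$. Mode $0$ is nominal. A *blackout* mode $\bot$ has $\mathcal E_\bot=\mathbb R^d$. In mode $m$, the signal $a_t=(a_t^1,\dots,a_t^n)$ has law $P_m^n$. For every $m$, $\mathrm D_2(P_0\|P_m)<\infty$.

Here $\mathrm D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha d\nu$ is the Rényi divergence. Let $D_m$ be the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_m)$, and put

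$$\rho_\alpha=\max_{m:D_m>0}\mathrm D_\alpha(P_0\|P_m)/D_m,$$

with $\rho_\alpha=1$ if all $D_m$ vanish. Then $\rho_\alpha\to1$ as $\alpha\downarrow1$ [13].

**Definition 1 (Scenario).** A scenario fixes $\omega$, modes $m_{0:H-1}$, and errors $e_t\in\mathcal E_{m_t}$, which may be functions of the earlier inputs. The signals $a_t\sim P_{m_t}^n$ are independent. A scenario is *nominal* if every mode is $0$ and its errors do not depend on the inputs.

Once the last input is appended to the state, every scenario is an environment in the sense of [1].

**Definition 2 (Safety).** A controller is *$\delta$-safe* if it crashes with probability at most $\delta$ in every scenario.

We want to know what a $\delta$-safe controller can do in nominal scenarios.

## III. BUDGETED FALLBACK-SAFE CONTROL

### A. Error Budgets and Recoverable Histories

An error is hardest to detect in the mode whose scores look most nominal. We therefore set

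$$c(e)=\min\{D_m:\ e\in\mathcal E_m\}. \tag{2}$$

A *history* is a record $h_t=(y_j,\hat x_j,u_j)_{j<t}$. We say that $\omega$ *explains* $h_t$ if the states it generates under the recorded inputs satisfy $g(x_j)=y_j$ for all $j<t$. The *cost* of this explanation is $\sum_{j<t}c(x_j-\hat x_j)$. A *fallback at time $t$* is a sequence of maps $\pi_j:y_{t:j}\mapsto u_j\in\mathcal U$ for $t\le j<H$.

**Definition 3 (Recoverability).** For $r\ge0$, the history $h_t$ is *$r$-recoverable* if one fallback at time $t$ gives a safe trajectory for every explanation of cost at most $r$. Such a fallback *certifies* $h_t$. For a nominal scenario $s$, let $\mathcal U_r(s)\subseteq\mathcal U^H$ be the set of input sequences whose histories $h_0,\dots,h_H$ in $s$ are all $r$-recoverable.

The sets $\mathcal U_r(s)$ shrink as $r$ grows. The definition makes sense for any price $c\ge0$. The uncertainty model of [1] is the case where $c$ is zero on $\mathcal E_\theta$ and infinite elsewhere.

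### B. Filtering With a Budget

As in [1], the robot must be able to abort at the start.

**Assumption 2 (Initial Fallback).** Some fallback at time $0$ is safe for every $\omega\in\Omega$.

The filter wraps a *task policy*, which proposes inputs deterministically from the measurements and estimates.

> **Algorithm 1: Budgeted Fallback-Safe Filter**
>
> Store the fallback $\pi$ of Assumption 2. For $t=0,\dots,H-1$:
>
> 1. Observe $y_t,\hat x_t,a_t$. If the monitor raises an alarm, follow $\pi$ to the end of the episode.
> 2. Otherwise, obtain a proposal $v_t\in\mathcal U$. If $(h_t,y_t,\hat x_t,v_t)$ is $r$-recoverable, apply $v_t$ and store a fallback that certifies this history.
> 3. If it is not, apply $\pi_t(y_t)$ and store the remainder of $\pi$, with $y_t$ substituted.

Let $t_{\rm fail}$ be the time of the alarm, with $t_{\rm fail}=H$ if there is none.

**Lemma 1 (Safety Within Budget).** *Under Assumption 2, and for any price $c\ge0$, Algorithm 1 does not crash if $\sum_{t<t_{\rm fail}}c(e_t)\le r$.*

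*Proof:* See Appendix A.

The monitor can be memoryless. It measures how far the evidence for the nominal mode falls short of its expected value:

$$\psi(a)=\max_{m:D_m>0}\Big[1-\frac1{nD_m}\sum_{i=1}^n\log\frac{dP_0}{dP_m}(a^i)\Big], \tag{3}$$

where an empty maximum is $-\infty$. Let $\beta_n(\eta)=P_0^n(\psi\ge\eta)$.

**Theorem 1 (Achievability).** *Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$. Run Algorithm 1 with the price (2), raising an alarm when $\psi(a_t)\ge\eta$. Then:*

1. *The closed loop is $e^{-(1-\eta)nr}$-safe.*
2. *In every nominal scenario $s$, an alarm occurs with probability at most $H\beta_n(\eta)$, which tends to $0$ as $n\to\infty$.*
3. *If there is no alarm and the unfiltered task policy's inputs lie in $\mathcal U_r(s)$, the filter applies exactly those inputs.*

*Proof:* See Appendix B.

## IV. A LOWER BOUND FOR ALL CONTROLLERS

A controller that leaves $\mathcal U_r(s)$ could still hope to escape by reacting to later scores or by randomizing. We rule this out under either of two conditions.

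**Assumption 3 (Regularity).** One of the following holds.

- (a) $\mathcal U$ is finite.
- (b) $\mathcal U$ is a compact subset of a Euclidean space, $f$ is continuous, $\mathcal S$ is closed, and each $\mathcal E_m$ is open. Moreover, for each $t$, whether two elements of $\Omega$ give the same $y_{0:t}$ under a common input sequence does not depend on that sequence.

The last condition says that the fallback measurement has no dual effect. It holds for linear plants, and whenever $y_{t+1}=f_1(y_t,u_t)+f_2(w_t)$, as for the speed of the taxiing aircraft in [1].

**Theorem 2 (Converse).** *Let Assumptions 1 and 3 hold. Fix a nominal scenario $s$, a budget $r\ge0$, and a nonempty closed set $\mathcal B\subseteq\mathcal U^H$ disjoint from $\mathcal U_r(s)$. There are scenarios $s_1,\dots,s_K$, independent of $n$ and of the controller, with the following property. If a controller's crash probability, averaged over $s_1,\dots,s_K$, is at most $\delta$, then*

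$$\mathrm{Prob}_s(u_{0:H-1}\in\mathcal B)\le K\big(\delta\,e^{\rho_\alpha nr}\big)^{1-1/\alpha} \tag{4}$$

*for every $\alpha>1$ with $\rho_\alpha<\infty$. In case (a), one can take $K\le|\mathcal U|^H$.*

*Proof:* See Appendix C.

The hard scenarios are fixed before the controller is chosen. Hence the bound, with $2\delta$ in place of $\delta$, applies to any controller with risk $\delta$ under the equal mixture of $s$ and a uniformly chosen $s_i$. Knowing this distribution, or having unlimited data from it, does not help.

The bound on $K$ cannot be lowered in general. Suppose that $g$ is constant, all $P_m$ are equal, and the robot crashes exactly when its inputs match a sequence hidden in $x_0$. Then $\mathcal U_0(s)$ is empty, yet uniformly random inputs are $|\mathcal U|^{-H}$-safe. Letting $\alpha\to\infty$ in (4) gives $K\ge|\mathcal U|^H$.

**Corollary 1 (Optimal Crash Exponent).** *Let Assumptions 1 and 3 hold. Fix a nominal scenario $s$, a nonempty closed set $\mathcal G\subseteq\mathcal U^H$ of input sequences that complete the task, and $p\in(0,1)$. Let $\delta_n^\star$ be the infimum of $\delta$ over all $\delta$-safe controllers with $\mathrm{Prob}_s(u_{0:H-1}\in\mathcal G)\ge p$. Then*

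$$\lim_{n\to\infty}\frac1n\log\frac1{\delta_n^\star}=r^\star:=\sup\{r\ge0:\ \mathcal G\cap\mathcal U_r(s)\ne\emptyset\},$$

*where $\sup\emptyset=0$.*

*Proof:* See Appendix D.

The filter does not depend on $s$, so it is asymptotically least restrictive in all nominal scenarios at once. At risk $e^{-nR}$, it can admit all of $\mathcal U_r(s)$ for any $r>R$. For any $r<R$, (4) shows that the inputs of every controller with that risk approach $\mathcal U_r(s)$ in probability.

We can now compare with a first-violation certificate whose monitor reads only the scores. Suppose the monitor is silent in nominal conditions with probability at least $p$. By inequality (5) in Appendix C, it misses an initial error $e$ with probability at least $e^{-nc(e)-o(n)}$ in the cheapest mode for $e$. Certifying an exponent above $r$ therefore requires $\mathcal E_\theta\supseteq\{e:c(e)\le r\}$. The controller must then tolerate such an error at every step, although the environment cannot afford to repeat it.

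For example, suppose the only modes are $0$ and $\bot$, with $D_\bot>0$. For bounded $\mathcal E_\theta$, such a certificate has exponent at most $D_\bot$. If the task remains recoverable against $k$ arbitrary estimates, but not against $k+1$, the optimal exponent is exactly $(k+1)D_\bot$.

## V. CALIBRATING THE FILTER WITH CONFORMAL INFERENCE

A strength of [1] is that its guarantee needs no model of the scores. We keep this property by changing the stopping time in its calibration procedure to

$$t_{\rm stop}=\min\Big\{t<H:\ \sum_{j\le t}c(e_j)>r\Big\}.$$

> **Algorithm 2: Calibration at Budget Exhaustion**
>
> 1. Run $N$ episodes of Algorithm 1 with a ground-truth supervisor that raises the alarm at $t_{\rm stop}$.
> 2. In episode $i$, record $\Psi_i=\max_{t\le t_{\rm stop}}\psi(a_t)$. Set $\Psi_i=+\infty$ if the budget is never exceeded.
> 3. Let $\lambda$ be the $\lfloor\delta(N+1)\rfloor$-th smallest $\Psi_i$. In deployment, raise an alarm when $\psi(a_t)\ge\lambda$.

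**Theorem 3 (Distribution-Free Guarantee).** *Let Assumption 2 hold, let $\delta\in(0,1)$ and let $N\ge1/\delta-1$. Fix any price $c\ge0$ and any statistic $\psi$. Suppose the calibration and deployment environments are i.i.d. from an arbitrary distribution. Then no calibration episode crashes, and the deployment episode crashes with probability at most $\delta$, on average over calibration.*

*Suppose also that Assumption 1 holds, the environments are scenarios, and $c,\psi$ are given by (2) and (3). Then, for every $\eta\in(0,1)$, the probability of an alarm in a nominal deployment scenario is at most*

$$H\beta_n(\eta)+2e^{-(1-\eta)nr}/\delta .$$

*Proof:* See Appendix E.

For $\delta=e^{-nR}$, $r>R$ and small $\eta$, this bound tends to zero. The calibrated filter thus attains the optimal exponent when the score model is right, and keeps its safety guarantee when the model is wrong.

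## VI. EXAMPLE: HOVERING NEAR THE GROUND

The gain does not depend on having many scores per step. Consider a scalar version of the landing task in [1]:

$$x_{t+1}=x_t+u_t+w_t,\qquad u_t\in\mathbb R,\quad |w_t|\le\bar w,\quad x_0\ge0 .$$

The robot crashes if its altitude $x_t$ is ever negative, and it has no fallback measurement. Errors are arbitrary. The single score per step is $a_t=|e_t|+\sigma\zeta_t$, with independent standard normal $\zeta_t$, so the price is $e^2/(2\sigma^2)$. This example has a continuum of modes, and we analyze it directly.

Fix $\bar w,\sigma>0$ and $\delta,\beta\in(0,\frac12)$. With $\Phi$ the standard normal distribution function, put

$$z=\Phi^{-1}(1-\delta)+\Phi^{-1}(1-\beta),\qquad \ell(z)=(3\bar w\sigma^2z^2)^{1/3}.$$

Define $z_H$ like $z$, with $\delta/H$ and $\beta/H$ in place of $\delta$ and $\beta$. The *calm* scenario has $w\equiv0$, $e\equiv0$ and an initial altitude $\bar x\ge\sigma z$. A controller *reaches clearance $b$* if $x_H\le b$ with probability at least $1-\beta$ in the calm scenario.

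A *first-violation design* consists of a bound $\theta$, a monitor that may use all observations, and a controller, with three properties:

- It never crashes in a scenario with $|e_t|\le\theta$ for all $t$.
- In every other scenario, it raises an alarm by the first violation with probability at least $1-\delta$.
- In the calm scenario, it raises no alarm with probability at least $1-\beta$.

**Theorem 4 (Optimal Clearance).** *Suppose $H\bar w\ge\ell(z_H)$.*

1. *Every $\delta$-safe controller that reaches clearance $b$ has $b\ge\ell(z)-\bar w/2$.*
2. *Some $\delta$-safe controller with a binary monitor and a one-way fallback reaches a clearance $b\le\ell(z_H)+\bar w$. In the calm scenario, with probability at least $1-\beta$, it holds $x_t=b$ for all $t\ge\lceil\ell(z_H)/\bar w\rceil$.*
3. *Every first-violation design that reaches clearance $b$ has $b\ge\sigma z$.*

*Proof:* See Appendix F.

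Let $\delta\to0$ with $\beta,\sigma,\bar w$ fixed and with admissible horizons satisfying $\log H=o(\log(1/\delta))$. Then parts 1 and 2 agree in their leading constant, and part 3 exceeds them by an unbounded factor.

For instance, take $\bar w=1$ mm, $\sigma=0.5$ m, $\delta=10^{-6}$, $\beta=0.01$ and $H=10^4$. The optimal clearance lies between $0.33$ m and $0.46$ m, while a first-violation design needs more than $3.5$ m.

Part 3 uses an error that is present from the first step. One could try to evade it with a warm-up period and a monitor that checks the estimates against the dynamics. Part 1 limits every such modification.

## VII. CONCLUSION

Under independent scores and Assumption 3, a binary monitor with a one-way, perception-free fallback attains the optimal crash exponent. To do so, it must guard against a budget on the whole error sequence rather than a bound on each error.

The general result has three limitations. It is asymptotic in $n$ at a fixed horizon, and $K$ is not explicit for continuous inputs. It measures performance under a single nominal score law, so it does not say whether graded responses help in mildly degraded conditions. Finally, deciding recoverability may be computationally hard. Any sufficient test that returns a certifying fallback preserves the safety guarantees, but may lose optimality.

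## APPENDIX A: PROOF OF LEMMA 1

We show by induction that the stored fallback certifies $h_t$ for all $t\le t_{\rm fail}$. Assumption 2 gives the case $t=0$. If the proposal at time $t$ is accepted, the claim for $t+1$ holds by construction.

Otherwise $u_t=\pi_t(y_t)$. Let $\omega$ explain $h_{t+1}$ at cost at most $r$. Since $c\ge0$, it also explains $h_t$ at cost at most $r$, so $\pi$ is safe for $\omega$. Since $\omega$ reproduces $y_t$, applying $u_t$ and then the remainder of $\pi$ gives the same trajectory as $\pi$. Hence the remainder certifies $h_{t+1}$.

The true $\omega$ explains $h_{t_{\rm fail}}$ at cost $\sum_{t<t_{\rm fail}}c(e_t)\le r$, and the robot follows the stored fallback from then on. Its trajectory is therefore safe. ∎

## APPENDIX B: PROOF OF THEOREM 1

If $D_m>0$ and $\psi(a)<\eta$, then $dP_0^n/dP_m^n$ exceeds $e^{(1-\eta)nD_m}$ at $a$. Markov's inequality gives

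$$P_m^n(\psi<\eta)\le e^{-(1-\eta)nD_m},$$

and this bound is trivial when $D_m=0$.

Fix a scenario, and let $T$ be the first time with $\sum_{t\le T}D_{m_t}>r$. We have $c(e_t)\le D_{m_t}$. By Lemma 1, a crash therefore requires that $T$ exist and that $\psi(a_t)<\eta$ for all $t\le T$. By independence, this event has probability at most $e^{-(1-\eta)nr}$, which proves part 1.

Under $P_0^n$, each of the finitely many terms in (3) tends to $0$ in probability by the law of large numbers. Hence $\beta_n(\eta)\to0$, and a union bound over time gives part 2. Part 3 follows by induction on $t$, since every proposal passes the test in step 2. ∎

## APPENDIX C: PROOF OF THEOREM 2

For $u\in\mathcal U^H$, let $y_t^s(u)$, $\hat x_t^s(u)$ and $h_t(u)$ be the measurements, estimates and histories that $u$ generates in $s$.

A *plan* is a sequence $u\in\mathcal B$ together with a fallback $\pi^\tau$ at each time $\tau\in\{0,\dots,H\}$. A *decoy* is a triple $(\tau,\omega,m_{0:\tau-1})$ with $\sum_{t<\tau}D_{m_t}\le r$. Let $x_{0:H}$ be the trajectory that $\omega$ generates under $u_{0:\tau-1}$ followed by $\pi^\tau$. The decoy *defeats* the plan if

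- (i) $g(x_t)=y_t^s(u)$ for all $t<\tau$;
- (ii) $x_t-\hat x_t^s(u)\in\mathcal E_{m_t}$ for all $t<\tau$;
- (iii) $x_{0:H}\notin\mathcal S$.

Every plan is defeated by some decoy. Indeed, $u\notin\mathcal U_r(s)$, so some $h_\tau(u)$ is not $r$-recoverable. Then $\pi^\tau$ fails for an explanation $\omega$ of cost at most $r$, and we choose the modes that attain the minima in (2).

**Lemma 2 (Finite Decoy Family).** *Under Assumption 3, there are finitely many decoys such that every plan is defeated by one of them. In case (a), at most $|\mathcal U|^H$ are needed.*

*Proof in case (a).* Given inputs $u_{0:t-1}$, call $\Omega'\subseteq\Omega$ *hopeless* if no fallback at time $t$ is safe on all of $\Omega'$. We claim that a hopeless set has a hopeless subset of size at most $|\mathcal U|^{H-t}$.

We use backward induction. For $t=H$, one unsafe element suffices. For $t<H$, partition $\Omega'$ by the value of $y_t$. If every cell had an input after which it was not hopeless, these choices would combine into a safe fallback at time $t$. So some cell is hopeless after every $v\in\mathcal U$. For each $v$, choose a subset of that cell, of size at most $|\mathcal U|^{H-t-1}$, that is hopeless after $v$. Any fallback applies a single input $v$ on the cell, so the union of these subsets is hopeless. This proves the claim.

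Now take each prefix $u_{0:\tau-1}$ whose history in $s$ is not $r$-recoverable, while all shorter histories are. Apply the claim to its explanations of cost at most $r$, and attach minimizing modes to the elements selected. The resulting decoys defeat every plan with that prefix. Each $u\in\mathcal B$ has such a prefix, and no such prefix extends another. The total number of decoys is thus at most $\sum|\mathcal U|^{H-\tau}\le|\mathcal U|^H$.

*Proof in case (b).* Write $\omega\sim_t\omega'$ if the two give the same $y_{0:t}$ under common inputs. By assumption, this equivalence relation does not depend on the inputs. Let $\sim_{-1}$ relate all pairs. Let $\omega^s$ be the element of $\Omega$ that belongs to $s$, and put $\Omega_\tau=\{\omega:\omega\sim_{\tau-1}\omega^s\}$. Condition (i) says exactly that $\omega\in\Omega_\tau$.

A *table* is a sequence $u\in\mathcal B$ together with maps $v_t^\tau:\Omega\to\mathcal U$, for $0\le\tau\le t<H$, that are constant on the classes of $\sim_t$. Tables form a closed subset of a product of copies of $\mathcal U$, so they form a compact space by Tychonoff's theorem. We define defeat of a table by (i)–(iii), using the inputs $u_{0:\tau-1}$ followed by $v^\tau_{\tau:H-1}(\omega)$.

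Every plan gives a table, by recording the inputs it applies on each $\omega$. Indeed, if $\omega\sim_t\omega'$, induction on time shows that the two runs have the same measurements and inputs through time $t$. The plan and its table are defeated by the same decoys.

Conversely, fix a table and $\tau$, and run it on $\omega,\omega'\in\Omega_\tau$. If $\omega\sim_{t-1}\omega'$, the runs use the same inputs before $t$. If they also give the same $y_t$, then $\omega\sim_t\omega'$. By induction, equal $y_{\tau:t}$ implies $\omega\sim_t\omega'$ and hence equal inputs at time $t$. So, on $\Omega_\tau$, the maps $v^\tau$ are implemented by a fallback. It follows that every table is defeated by some decoy.

For a fixed decoy, condition (i) does not depend on the table. Conditions (ii) and (iii) are open conditions on finitely many entries, because $f$ is continuous, each $\mathcal E_m$ is open and $\mathcal S$ is closed. The decoys therefore give an open cover of the tables, and a finite subcover proves the lemma. ∎

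*The hard scenarios.* Turn the $i$-th decoy $(\tau,\omega,m_{0:\tau-1})$ of Lemma 2 into a scenario $s_i$ with the same $\omega$. At times $t<\tau$ its mode is $m_t$, and it reports the estimate that $s$ would report under the inputs applied so far. If that would need an error outside $\mathcal E_{m_t}$, it uses a fixed error in $\mathcal E_{m_t}$ instead. From time $\tau$ on, its mode is $\bot$ and it reports $\hat x_t=0$. None of this depends on $n$ or on the controller.

*From a controller to a plan.* Let $\xi$ be the controller's seed. For each $t$, draw independent signals $a_t^{\rm nom}\sim P_0^n$ and $a_t^\bot\sim P_\bot^n$. Let $u$ be the controller's inputs in $s$ with seed $\xi$ and signals $a^{\rm nom}$. Let $\pi^\tau$ describe how it continues from time $\tau$ of that run if it is given the measurements $y_t$, the estimates $\hat x_t=0$ and the signals $a_t^\bot$. For fixed $(\xi,a^{\rm nom},a^\bot)$, this is a fallback.

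Let $A_i$ be the set of pairs $(\xi,a_{0:H-1})$ for which the controller crashes in $s_i$. If $u\in\mathcal B$, some decoy $i$ defeats the plan above. Run the controller in $s_i$ on

$$Z_i=(\xi,\ a^{\rm nom}_{0:\tau-1},\ a^\bot_{\tau:H-1}).$$

By (i), (ii) and induction on time, it sees the same observations as in $s$ before $\tau$, and applies $u_{0:\tau-1}$. It then executes $\pi^\tau$ and crashes, by (iii). Thus $Z_i\in A_i$. Writing $\mu_i$ for the law of $Z_i$, we obtain

$$\mathrm{Prob}_s(u\in\mathcal B)\le\sum_{i=1}^K\mu_i(A_i).$$

*Change of measure.* Let $\nu_i$ be the true law of the seed and signals in $s_i$. The product laws $\mu_i$ and $\nu_i$ differ only in the signals before $\tau$, so

$$\mathrm D_\alpha(\mu_i\|\nu_i)=n\sum_{t<\tau}\mathrm D_\alpha(P_0\|P_{m_t})\le\rho_\alpha nr .$$

For any event $A$, Hölder's inequality gives

$$\mu(A)\le\big(e^{\mathrm D_\alpha(\mu\|\nu)}\,\nu(A)\big)^{1-1/\alpha}. \tag{5}$$

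By hypothesis, $\frac1K\sum_i\nu_i(A_i)\le\delta$. Summing (5) over $i$ and using the concavity of $x\mapsto x^{1-1/\alpha}$ yields (4). ∎

## APPENDIX D: PROOF OF COROLLARY 1

Let $0\le r<r^\star$ and choose $u\in\mathcal G\cap\mathcal U_r(s)$. Then $h_0$ is $r$-recoverable, so Assumption 2 holds. Apply Theorem 1 to the task policy that proposes $u$. For large $n$ it completes the task with probability at least $p$, so $\delta_n^\star\le e^{-(1-\eta)nr}$. Letting $\eta\downarrow0$ and $r\uparrow r^\star$ shows that the lower limit is at least $r^\star$. This is also true when $r^\star=0$, since $\delta_n^\star\le1$.

For $r>r^\star$, Theorem 2 with $\mathcal B=\mathcal G$ gives

$$\delta_n^\star\ge(p/K)^{\alpha/(\alpha-1)}e^{-\rho_\alpha nr}.$$

The upper limit is thus at most $\rho_\alpha r$. Let $\alpha\downarrow1$ and $r\downarrow r^\star$. ∎

## APPENDIX E: PROOF OF THEOREM 3

In a supervised episode, the cost before the alarm is at most $r$, so Lemma 1 rules out a crash.

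Couple the deployment episode with an additional supervised episode that has the same environment and randomness, and call its score $\Psi_{N+1}$. The two agree through the observations at the first time either raises an alarm. If deployment crashes, Lemma 1 shows that it exceeded the budget with no alarm at or before $t_{\rm stop}$. Hence $\Psi_{N+1}<\lambda$.

Put $k=\lfloor\delta(N+1)\rfloor$, so that $1\le k\le N$. If $\Psi_{N+1}<\lambda$, at most $k$ of the $N+1$ scores are less than or equal to $\Psi_{N+1}$. At most $k$ indices can have this property. By exchangeability, the crash probability is at most $k/(N+1)\le\delta$.

For the second claim, $\Psi_i<\eta$ implies that the time $T$ of Appendix B exists, that $T\le t_{\rm stop}$, and that $\psi(a_t)<\eta$ for all $t\le T$. This has probability at most $e^{-(1-\eta)nr}$. Since $k\ge\delta(N+1)/2$, Markov's inequality gives

$$\mathrm{Prob}(\lambda<\eta)\le Ne^{-(1-\eta)nr}/k\le2e^{-(1-\eta)nr}/\delta .$$

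If $\lambda\ge\eta$, a nominal alarm has probability at most $H\beta_n(\eta)$. ∎

## APPENDIX F: PROOF OF THEOREM 4

We use the Gaussian case of the Neyman–Pearson lemma. Consider two Gaussian laws with covariance $\sigma^2I$ whose means differ by $\Delta$. If an event, possibly involving an independent seed, has probability at least $1-\beta$ under one and at most $\delta$ under the other, then

$$\|\Delta\|_2\ge\sigma z. \tag{6}$$

Let $A$ be the set of seeds and scores for which the calm scenario ends with $x_H\le b$.

*Part 1.* Since $\delta+\beta<1$, we have $b\ge0$. Put $k=\lfloor b/\bar w\rfloor+1$. If $k>H$, then $b\ge H\bar w\ge\ell(z)$ and we are done.

Otherwise, modify the calm scenario by setting $w_t=-\bar w$ for $t\ge H-k$, and $e_{H-k+j}=-j\bar w$ for $0\le j<k$. Under the same inputs, the estimates are unchanged and the final altitude is lower by $k\bar w>b$. The controller therefore crashes on $A$. By (6),

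$$\sigma^2z^2\le\bar w^2\sum_{j<k}j^2\le\bar w^2(k-\tfrac12)^3/3 .$$

Hence $\ell(z)\le(k-\frac12)\bar w\le b+\bar w/2$.

*Part 2.* Put $k=\lceil\ell(z_H)/\bar w\rceil\le H$, and let $q_i=\frac{2(k+1-i)}{k(k+1)}$ for $1\le i\le k$. Then

$$\sum_iq_i=1,\qquad\sum_iiq_i=\frac{k+2}3,\qquad\sum_iq_i^2\le\frac4{3k}.$$

Let $\gamma=2\sigma/\sqrt{3k}$ and $b=\bar w(k+2)/3+\gamma z_H$. The choice of $k$ gives $\bar w(k+2)/3\le\ell(z_H)/3+\bar w$ and $\gamma z_H\le2\ell(z_H)/3$. So $b\le\ell(z_H)+\bar w$.

For $k\le t\le H$, define

$$\tilde x_t=\sum_iq_i(\hat x_{t-i}+u_{t-i}+\dots+u_{t-1}),\qquad \bar a_t=\sum_iq_ia_{t-i}.$$

At time $t-1$, raise an alarm if $\bar a_t>\gamma\Phi^{-1}(1-\beta/H)$. If $t\ge k$ and there has been no alarm, choose $u_{t-1}$ so that $\tilde x_t=b$. In all other cases choose $u_{t-1}=\bar w$, which ensures $x_t\ge x_{t-1}$.

The noise $\bar a_t-\sum_iq_i|e_{t-i}|$ is centered Gaussian with standard deviation at most $\gamma$. With probability at least $1-\delta$, it is at least $-\gamma\Phi^{-1}(1-\delta/H)$ for every $t$. On this event, each step that sets $\tilde x_t=b$ has $\sum_iq_i|e_{t-i}|\le\gamma z_H$, and so

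$$x_t\ge\tilde x_t-\sum_iq_i|e_{t-i}|-\bar w\sum_iiq_i\ge0 .$$

The controller is therefore $\delta$-safe. In the calm scenario, there is no alarm with probability at least $1-\beta$, and then $x_t=\tilde x_t=b$ for all $t\ge k$.

*Part 3.* For $\theta'>\theta$, consider the scenario with $x_0=\bar x+\theta'$, $w\equiv0$ and $e\equiv\theta'$. Its initial estimate equals that of the calm scenario, and its first violation is at time $0$. Applying (6) to the event of no alarm at time $0$ gives $\theta'\ge\sigma z$. Hence $\theta\ge\sigma z$.

Now take $x_0=\bar x-\sigma z$, $w\equiv0$ and $e\equiv-\sigma z$. This scenario never violates the bound, so the design cannot crash in it. Under the same inputs it gives the same estimates as the calm scenario, and the two score laws are equivalent. Thus $A$ has positive probability in it, and on $A$ we have $0\le x_H\le b-\sigma z$. ∎
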